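\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\ct}[1]{\stackrel{#1}{\frown}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dC}{d_{\mathcal C_2}}
\DeclareMathOperator{\Tr}{Tr}

\title{An Arcsine Fourth-Moment Theorem for Sums of Two Wigner Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a sum of two self-adjoint Wigner integrals of orders $q>r\ge1$, with
$\tau(F^2)=2$. For orders of opposite parity it is known that $\tau(F^4)\ge8$,
the semicircular value. We prove that, for all orders,
$\tau(F^4)\ge6-2(q-r)/(q+3r)$, and that the constant $6$ is optimal. When
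$q/r\to1$, convergence of the fourth moment to $6$ forces convergence to the
arcsine law. If $q-r$ is even and divides $r$, and both integrals have variance
one, then the sharp bound $\tau(F^4)\ge6$ and the arcsine limit theorem hold
already at fixed orders. Both limit theorems are quantitative, with constants
independent of the orders. Examples show that the bound $\tau(F^4)\ge6$ fails
for unequal variances, for the orders $(3,1)$, and for sums of many chaoses.
\end{abstract}

\section{Introduction}
Nualart and Peccati \cite{NP05} discovered that the fourth moment detects
Gaussian limits in a fixed Wiener chaos. Kemp, Nourdin, Peccati and Speicher
\cite{KNPS} proved the free counterpart. More precisely, a self-adjoint Wigner
integral of variance one has fourth moment at least $2$, and at a fixed order
this value is approached exactly when the law approaches the semicircular law.
In the second chaos they also estimated the distance
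\[
\dC(F,G)=\sup\left|\tau[\varphi(F)]-\tau[\varphi(G)]\right|,
\]
where $\varphi(x)=\int e^{isx}\nu(ds)$ and $\int s^2|\nu|(ds)\le1$. Bounds for
higher orders are due to Bourguin and Campese \cite{BC} and C\'ebron \cite{Ceb}.

Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS} treated sums of two Wiener
integrals of opposite parity. Kemp and Miyagawa \cite{KM} did the same for
Wigner integrals. They showed that the fourth free cumulant
\[
\kappa_4(F)=\tau(F^4)-2\tau(F^2)^2
\]
of such a sum is nonnegative, and that its vanishing characterizes semicircular
limits. Chen and Li \cite{CL} then obtained Wasserstein bounds, with a remainder
that can be removed under additional symmetry. Their paper closes with a sum of
orders $3$ and $1$ that has $\kappa_4=0$ and is not semicircular.

That example leads to two questions. How small can the fourth moment be once
the parity assumption is removed? Does a nearly minimal fourth moment still
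determine the law? Our answers involve the arcsine law. Let $T$ be a variable
with density $\pi^{-1}(4-x^2)^{-1/2}$ on $(-2,2)$, so that
\[
\tau(T^2)=2,\qquad \tau(T^4)=6.
\]
A semicircular variable of the same variance has fourth moment $8$, and a
general variable of this variance can have fourth moment as small as $4$.

Throughout, $q>r\ge1$, the kernels $f\in L^2(\R_+^q)$ and $g\in L^2(\R_+^r)$ are
mirror symmetric, and
\[
X=I_q(f),\qquad Y=I_r(g),\qquad F=X+Y.
\]
The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants.

\begin{theorem}\label{main1}
Assume $\tau(F^2)=2$. For all orders $q>r\ge1$,
\begin{equation}\label{lower}
\tau(F^4)\ge 6-\frac{2(q-r)}{q+3r},
\end{equation}
and
\begin{equation}\label{dist1}
\dC(F,T)\le C\left(\left|\tau(F^4)-6\right|+\frac{q-r}{q}\right)^{1/4}.
\end{equation}
If $q-r$ is even and divides $2r$, the infimum of $\tau(F^4)$ over such $F$ is
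at most $6-\frac12\big(\frac{q-r}{q+r}\big)^3$. In particular, this infimum
tends to $6$ along such pairs as $q/r\to1$.
\end{theorem}

The correction terms disappear for a family of pairs that includes any two
consecutive even orders.

\begin{theorem}\label{main2}
Assume that $q-r$ is even and divides $r$, and that $\tau(X^2)=\tau(Y^2)=1$.
Then
\[
\tau(F^4)\ge6,\qquad \dC(F,T)\le C\left(\tau(F^4)-6\right)^{1/4}.
\]
For every such pair $(q,r)$, the infimum of $\tau(F^4)$ equals $6$.
\end{theorem}

\begin{corollary}[Arcsine fourth-moment theorem]\label{cor}
Let $F_N$ be sums as above, of orders $q_N>r_N$. Assume that either
\begin{enumerate}
\item[(a)] $\tau(F_N^2)=2$ and $q_N/r_N\to1$, or
\item[(b)] every $F_N$ satisfies the hypotheses of Theorem \ref{main2}.
\end{enumerate}
Then $\tau(F_N^4)\to6$ if and only if $W_4(F_N,T)\to0$. In case (b) with bounded
orders, these conditions are also equivalent to convergence in distribution to
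$T$, and to $W_p(F_N,T)\to0$ for every $1\le p<\infty$.
\end{corollary}

Moment criteria for other non-semicircular limits are known in a single Wigner
chaos, namely for the free Poisson law \cite{NP13} and the tetilla law
\cite{DN}. Arizmendi \cite{Ari} proved an arcsine fourth-moment theorem for
monotone infinitely divisible laws, and it was quantified in \cite{ABT}. Our
proofs use no infinite divisibility. The basic extremal example is the
Chebyshev polynomial of the first kind evaluated at a semicircular variable.
It also appears in \cite{Zhao} as a source of negative fourth free cumulants.
To our knowledge, the lower bounds and arcsine criteria above are new.

Section 2 fixes notation and records a symmetry of the four-point function.
Section 3 proves the inequalities in Theorems \ref{main1} and \ref{main2}.
Section 4 contains the proof of Corollary \ref{cor} and the examples that
establish sharpness.

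\section{Notation and Basic Facts on Wigner Chaos}
\subsection{Wigner chaos}
We use the realization on the full Fock space over $L^2(\R_+)$, with vacuum
$\Omega$, trace $\tau(\cdot)=\langle\,\cdot\,\Omega,\Omega\rangle$, and
$I_i(\psi)\Omega=\psi$. The adjoint of a kernel is
$\psi^*(t_1,\dots,t_i)=\overline{\psi(t_i,\dots,t_1)}$, and $\psi$ is mirror
symmetric if $\psi=\psi^*$. The contraction $\psi\ct{l}\chi$ integrates the last
$l$ variables of $\psi$, in reverse order, against the first $l$ variables of
$\chi$. Its norm is at most $\|\psi\|\|\chi\|$. By \cite{BS},
$\|I_i(\psi)\|\le(i+1)\|\psi\|$ and
\begin{equation}\label{product}
I_i(\psi)I_j(\chi)=\sum_{l=0}^{\min(i,j)}I_{i+j-2l}(\psi\ct{l}\chi).
\end{equation}
By \cite{KNPS},
\begin{equation}\label{pairing}
\tau\left[I_{n_1}(f_1)\cdots I_{n_p}(f_p)\right]
=\sum_\pi\int_\pi f_1\otimes\cdots\otimes f_p,
\end{equation}
where $\pi$ runs over the noncrossing pairings of consecutive blocks of sizes
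$n_1,\dots,n_p$ with no pair inside a block.

Let $\Pi_\ell$ be the projection on the $\ell$-th chaos, with $\Pi_\ell=0$ for
$\ell<0$. The next lemma is the general form of identities used in
\cite{KM,CL}, such as their evaluation of $\langle f\otimes g,g\otimes f\rangle$.

\begin{lemma}\label{rotation}
Let $F_i=I_{n_i}(f_i)$ for $1\le i\le4$, and let $L=\max(n_1+n_3,n_2+n_4)$. For
every integer $\ell$,
\[
\tau\left[\Pi_\ell(F_1F_2)\,F_3F_4\right]
=\tau\left[\Pi_{L-\ell}(F_2F_3)\,F_4F_1\right].
\]
\end{lemma}
\begin{proof}
Expand $\tau(F_1F_2F_3F_4)$ by \eqref{pairing}, and let $\pi_{ij}$ count the
pairs of $\pi$ joining blocks $i$ and $j$. The pairs joining blocks $1$ and $2$
are nested around their common boundary, so integrating them out produces
$f_1\ct{\pi_{12}}f_2$. The left side is therefore the sum of the terms with
$\pi_{13}+\pi_{14}+\pi_{23}+\pi_{24}=\ell$. A cyclic shift of the blocks
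preserves noncrossing pairings and their integrals. Hence the right side is the
sum of the terms with $\pi_{12}+\pi_{13}+\pi_{24}+\pi_{34}=L-\ell$.

Put $\Sigma=\pi_{12}+\pi_{23}+\pi_{34}+\pi_{14}$. Then
$n_1+n_3=\Sigma+2\pi_{13}$ and $n_2+n_4=\Sigma+2\pi_{24}$. Since $\pi$ is
noncrossing, $\pi_{13}\pi_{24}=0$. The two counts thus always add up to $L$.
\end{proof}

\subsection{Kernels as operators}
A kernel $\psi$ of order $i+j$ defines the operator
\[
\psi^{[i]}:L^2(\R_+^j)\to L^2(\R_+^i),\qquad \xi\mapsto\psi\ct{j}\xi.
\]
This identification is an isometry onto the Hilbert--Schmidt operators, and
\[
(\psi^{[i]})^*=(\psi^*)^{[j]},\qquad (\psi\ct{j}\chi)^{[i]}=\psi^{[i]}\chi^{[j]}.
\]
In particular, if $\psi=\psi^*$, then $\psi\ct{j}\psi$ corresponds to a positive
operator of trace $\|\psi\|^2$. For operators, $\|\cdot\|_p$ denotes the
Schatten norm.

\section{Proof of Theorems \ref{main1} and \ref{main2}}
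Write $\alpha=\|f\|^2$ and $\beta=\|g\|^2$, so that $\alpha+\beta=2$. If $q-r$ is
odd, then $\tau(F^4)\ge8$ by \cite[Lemma 3.1]{KM}. Assume therefore that $q-r$
is even, and put
\[
m=\frac{q-r}{2},\qquad n=\frac rm,\qquad \hat k=n+1-k .
\]
Thus $r=mn$ and $q=m(n+2)$.

\subsection{Identities for the fourth moment}
For $k\in m^{-1}\Z$, let $A_k,B_k,D_k$ be the kernels of $\Pi_{2mk}(Y^2)$,
$\Pi_{2mk}(X^2)$ and $\Pi_{2mk}(XY)$. By \eqref{product},
\[
A_k=g\ct{m(n-k)}g,\qquad B_k=f\ct{m(n+2-k)}f,\qquad D_k=f\ct{m\hat k}g
\]
for $k$ in $[0,n]$, $[0,n+2]$ and $[1,n+1]$ respectively. They vanish for all
other $k$. Put $H_k=D_k+D_k^*$. The kernel of $\Pi_{2mk}(F^2)$ is
$Z_k=A_k+B_k+H_k$. Define the real numbers
\begin{gather*}
z_k=\|Z_k\|^2,\qquad a_k=\|A_k\|^2,\qquad b_k=\|B_k\|^2,\qquad
c_k=\langle A_k,B_k\rangle,\\
d_k=\langle A_k,H_k\rangle,\qquad e_k=\langle B_k,H_k\rangle,\qquad
w_k=\|B_k+H_k\|^2-2\|D_k\|^2.
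\end{gather*}
Then $\tau(F^4)=\sum_kz_k$ and $z_0=4$. Lemma \ref{rotation} gives
\begin{equation}\label{sym}
\begin{gathered}
a_k=a_{n-k},\qquad \|D_k\|^2=c_{\hat k},\qquad d_k=d_{\hat k},\\
b_k=b_{n+2-k},\qquad e_k=e_{n+2-k},\qquad w_k=w_{n+2-k}.
\end{gathered}
\end{equation}
Indeed, $a_k$ and $b_k$ come from the words $F_1F_2F_3F_4=YYYY$ and $XXXX$. The
word $XYYX$, which gives $\|D_k\|^2$, rotates into $YYXX$ and has $L=q+r$. The
four words with exactly one $X$ contribute $2d_k$ and have $L=q+r$. The four
words with exactly one $Y$ contribute $2e_k$ and have $L=2q$. Finally,
$w_k-b_k-2e_k$ is the contribution of $XYXY$ and $YXYX$, for which $L=2q$. Each
of these last three sets of words is invariant under rotation.

Since $z_k=a_k+w_k+2(c_k+c_{\hat k}+d_k)$, it follows that
\begin{equation}\label{telescope}
z_k-z_{\hat k}=(a_k-a_{k-1})-(w_{k+1}-w_k).
\end{equation}
Summing over $k\in\Z$ yields $\sum_{k\in\Z}z_k=\sum_{k\in n+\Z}z_k$. If
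$n\notin\Z$, the two index sets are disjoint, so $\tau(F^4)\ge2z_0=8$.

\emph{From now on $n$ is a positive integer.} Put
$\Xi=\sum_{k\notin\Z}z_k\ge0$. Unless stated otherwise, summation indices are
integers. Fix an integer $1\le k\le n$. Summing \eqref{telescope} over all
integers smaller than $k$ gives
$\sum_{i<k}z_i-\sum_{i>\hat k}z_i=a_{k-1}-w_k$. Hence
\begin{equation}\label{cut}
\kappa_4(F)=\Xi+\sum_{i=1}^{k-1}z_i+\sum_{i=1}^{\hat k}z_i-a_{k-1}+w_k.
\end{equation}

For $0\le k\le n$, set
\[
\bar a_k=\beta^2-a_k,\qquad \bar c_k=\alpha\beta-c_k.
\]
The kernels $A_k$ and $B_k$ correspond to positive operators of traces $\beta$
and $\alpha$. Thus $a_k\le\beta^2$ and $0\le c_k\le\alpha\sqrt{a_k}$. Using
$2\beta\sqrt{a_k}\le\beta^2+a_k$, we get
\begin{equation}\label{deficits}
\bar a_k\ge0,\qquad \bar c_k\ge0,\qquad 2\beta\bar c_k\ge\alpha\bar a_k,\qquad
\bar a_0=\bar a_n=0.
\end{equation}
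Let $p_k=\langle Z_k,A_k\rangle=a_k+c_k+d_k$. Then
$w_k=z_k-2p_k+a_k-2c_{\hat k}$, and \eqref{cut} becomes
\begin{equation}\label{cut2}
\kappa_4(F)+2\alpha\beta
=\Xi+\sum_{i=1}^{k}z_i+\sum_{i=1}^{\hat k}z_i
+\bar a_{k-1}-\bar a_k+2\bar c_{\hat k}-2p_k.
\end{equation}

\begin{proposition}\label{average}
If $n$ is an integer and $\alpha+\beta=2$, then
\begin{equation}\label{sos}
\begin{split}
\tau(F^4)-6+\frac{2}{2n+1}
={}&\Xi+\frac{((n+1)\alpha-n\beta)^2}{(n+1)(2n+1)}
+\frac2n\sum_{k=1}^n\hat k\left\|Z_k-\frac{A_k}{n+1}\right\|^2\\
&+\frac{2}{n(n+1)}\sum_{k=1}^nk\left(2\bar c_k-\frac{\bar a_k}{n+1}\right).
\end{split}
\end{equation}
\end{proposition}
\begin{proof}
All sums in this proof run over $1\le k\le n$. Summing \eqref{cut2} gives
\[
n\left(\kappa_4(F)+2\alpha\beta\right)
=n\Xi+2\sum\hat kz_k+2\sum\bar c_k-2\sum p_k.
\]
By \eqref{sym} and \eqref{deficits}, $\sum(\hat k-k)d_k=0$ and
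$\sum(\hat k-k)\bar a_k=\sum\bar a_k$. Since $n+1=2\hat k-(\hat k-k)$,
\[
(n+1)\sum p_k=2\sum\hat kp_k+\sum\bar a_k+\sum(\hat k-k)\bar c_k.
\]
Substitute this and complete the squares, using
\[
z_k-\frac{2p_k}{n+1}
=\left\|Z_k-\frac{A_k}{n+1}\right\|^2-\frac{\beta^2-\bar a_k}{(n+1)^2}.
\]
We find that $\kappa_4(F)+2\alpha\beta+\beta^2/(n+1)$ equals $\Xi$ plus the two
sums in \eqref{sos}. It remains to use $\kappa_4(F)=\tau(F^4)-8$ and
\[
\frac{n+1}{2n+1}(\alpha+\beta)^2-2\alpha\beta-\frac{\beta^2}{n+1}
=\frac{((n+1)\alpha-n\beta)^2}{(n+1)(2n+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{lower}]
Since $(2n+1)^{-1}=(q-r)/(q+3r)$, we must show that the right side of
\eqref{sos} is nonnegative. If $(n+1)\alpha\ge\beta$, every term is nonnegative
by \eqref{deficits}. Otherwise write $(n+1)\alpha=(1-t)\beta$ with $0<t\le1$.
Then $2\bar c_k-\bar a_k/(n+1)$ is at least $-t\beta^2/(n+1)$ for $k<n$, and is
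nonnegative for $k=n$. The second line of \eqref{sos} is therefore at least
$-(n-1)t\beta^2/(n+1)^2$. This is compensated by
\[
\frac{((n+1)\alpha-n\beta)^2}{(n+1)(2n+1)}
=\frac{(n-1+t)^2\beta^2}{(n+1)(2n+1)}
\ge\frac{2(n-1)t\beta^2}{(n+1)^2}.\qedhere
\]
\end{proof}

\subsection{A criterion for arcsine approximation}
Both distance estimates will follow from the next result.

\begin{proposition}\label{stability}
Let $n$ be an integer and $\alpha+\beta=2$. Suppose that for some integer
$1\le K\le n$ and some $\delta\ge0$,
\[
\tau(F^4)-6\le\delta,\qquad(\alpha-\beta)^2\le\delta,\qquad
\sum_{k=1}^Kz_k\le\delta,\qquad\bar a_K\le\delta.
\]
Then $\dC(F,T)\le C\delta^{1/4}$.
\end{proposition}
\begin{proof}
We have $|\tau(e^{isF})-1|\le s^2$, and likewise for $T$, so $\dC(F,T)\le2$. We
may thus assume that $\delta$ is smaller than an absolute constant. Then
$\alpha,\beta=1+O(\sqrt\delta)$ and $\alpha\ge\beta/2$. We write
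$\psi\approx\chi$ when $\|\psi-\chi\|=O(\delta^{1/4})$.

\emph{Step 1: from level $K$ down to level $1$.}
For $1\le k\le K$ we have $|p_k|\le2\sqrt\delta$. The left side of \eqref{cut2}
is at most $\delta$, because $\alpha\beta\le1$. Hence
\[
\Xi+\sum_{i=1}^{\hat k}z_i+\bar a_{k-1}+2\bar c_{\hat k}\le\bar a_k+5\sqrt\delta.
\]
By \eqref{deficits} and \eqref{sym},
$2\bar c_{\hat k}\ge\frac12\bar a_{\hat k}=\frac12\bar a_{k-1}$. Thus
$\frac32\bar a_{k-1}\le\bar a_k+5\sqrt\delta$, and descending induction gives
$\bar a_k\le10\sqrt\delta$ for all $k\le K$. Taking $k=1$, we obtain
\begin{equation}\label{small}
\bar a_1\le10\sqrt\delta,\qquad
\Xi+\sum_{i=1}^nz_i+2\bar c_n\le15\sqrt\delta.
\end{equation}

\emph{Step 2: the structure of the kernels.}
Let $h=D_1=f\ct{r}g$, a kernel of order $2m$. We have
$\langle f,h\otimes g\rangle=\|h\|^2=c_n=1+O(\sqrt\delta)$. Expanding the squared
distance and then taking adjoints shows that
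\[
f\approx h\otimes g,\qquad f\approx g\otimes h^*.
\]
The positive operator $A_1^{[m]}$ has largest eigenvalue at least
$a_1/\beta=1+O(\sqrt\delta)$. Let $u\in L^2(\R_+^m)$ be a corresponding unit
eigenvector and put $v=u\otimes u^*$. The map $P\psi=v\ct{m}\psi$ is the
orthogonal projection onto the kernels of the form $u\otimes\chi$. Since
\[
\|Pg\|^2=\langle A_1,v\rangle=1+O(\sqrt\delta),
\]
we have $Pg\approx g$. From $f\approx g\otimes h^*$ it follows that
$Pf\approx f$, and so
\[
\langle B_1,v\rangle=\|Pf\|^2=\alpha-\|f-Pf\|^2=1+O(\sqrt\delta).
\]
Now $|\langle Z_1,v\rangle|\le\sqrt\delta$ gives
$\operatorname{Re}\langle h,v\rangle=-1+O(\sqrt\delta)$. Thus $h\approx-v$, and
$f\approx-v\otimes g\approx-g\otimes v$. Consequently,
\begin{equation}\label{hf}
h\ct{m}f\approx-f,\qquad h\ct{2m}f\approx g.
\end{equation}
Moreover $B_{n+1}=f\ct{m}f\approx-g\otimes Pf\approx-g\otimes f$. This kernel is
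mirror symmetric, so also $B_{n+1}\approx-f\otimes g$. Hence
\[
Z_{n+1}=B_{n+1}+f\otimes g+g\otimes f\approx g\otimes f.
\]
Together with $Z_{n+2}=f\otimes f$ and \eqref{small}, this gives
\begin{equation}\label{square}
F^2\Omega\approx2\Omega+(f+g)\otimes f.
\end{equation}

\emph{Step 3: the other contractions of $h$ with $f$.}
In this step $k$ ranges over $J=\{k\in m^{-1}\Z:0<k<2,\ k\ne1\}$. We have
$h^{[m(2-k)]}\xi=f^{[m(2-k)]}(g\otimes\xi)$ and $\|f^{[mk]}\|_4^4=b_k$.
H\"older's inequality for Schatten norms gives
\[
\big\|h\ct{mk}f\big\|^2\le\big\|h^{[m(2-k)]}\big\|_4^2\,\big\|f^{[mk]}\big\|_4^2
\le\beta\sqrt{b_{2-k}b_k}.
\]
Put $s_k=\|A_k+B_k\|^2$. As $c_k\ge0$, each of $a_k,b_k,c_k$ is at most $s_k$.
For $k<1$ we have $s_k=z_k$. For $k>1$, the relations \eqref{sym} give
\[
|d_k|=|d_{\hat k}|\le2\sqrt{a_{k-1}c_k},\qquad
|e_k|=|e_{n+2-k}|\le2\sqrt{b_kc_{k-1}}.
\]
Since $s_k=\langle Z_k,A_k+B_k\rangle-d_k-e_k$, it follows that
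$\sqrt{s_k}\le\sqrt{z_k}+4\sqrt{z_{k-1}}$. Therefore
$\sum_{k\in J}b_k=O(\Xi)=O(\sqrt\delta)$. The kernels $h\ct{mk}f$ have distinct
orders, so
\begin{equation}\label{others}
\sum_{k\in J}h\ct{mk}f\approx0.
\end{equation}

\emph{Step 4: an approximate Chebyshev recurrence.}
Let $f_0=f/\|f\|\approx f$, and define vectors of the Fock space by
\[
t_0=2\Omega,\qquad t_j=(f+g)\otimes f_0^{\otimes(j-1)}\quad(j\ge1).
\]
Equation \eqref{square} says that $Ft_1\approx t_2+t_0$. In the expansion of
$Ft_2$ by \eqref{product}, the only contractions that reach the factor $f_0$ are
$f\ct{r+l}(g\otimes f_0)=h\ct{l}f_0$ with $1\le l\le2m$. By
\eqref{hf}--\eqref{others},
\[
Ft_2=(F^2\Omega)\otimes f_0+\sum_{l=1}^{2m}h\ct{l}f_0
\approx(2f+t_3)-f+g=t_3+t_1.
\]
The operator $F$ contracts at most $q$ variables, and both components of $t_2$
have order larger than $q$. Hence for $j\ge2$,
\[
Ft_j-t_{j+1}-t_{j-1}=(Ft_2-t_3-t_1)\otimes f_0^{\otimes(j-2)}.
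\]
We conclude that, for some $\epsilon=O(\delta^{1/4})$,
\begin{equation}\label{recurrence}
\|Ft_j-t_{j+1}-t_{j-1}\|\le\epsilon\qquad\text{for all }j\ge1.
\end{equation}

\emph{Step 5: characteristic functions.}
We finish with a standard Duhamel argument. Write
$e^{2is\cos\theta}=\sum_{j\in\Z}\gamma_j(s)e^{ij\theta}$. Then
\[
\gamma_0(s)=\tau(e^{isT}),\qquad\gamma_{-j}=\gamma_j,\qquad
\gamma_j'=i(\gamma_{j-1}+\gamma_{j+1}).
\]
Parseval's identity for the derivative in $\theta$ gives
$\sum_{j\ge1}j^2|\gamma_j(s)|^2=s^2$. Hence
$\sum_{j\ge1}|\gamma_j(s)|\le\pi|s|/\sqrt6\le2|s|$.

Put $\Psi(s)=\gamma_0(s)\Omega+\sum_{j\ge1}\gamma_j(s)t_j$. The vectors $t_j$ are
uniformly bounded and the $\gamma_j$ decay rapidly, locally uniformly in $s$, so
the series can be differentiated term by term. Since $F\Omega=t_1$,
\[
\Psi'(s)-iF\Psi(s)=i\sum_{j\ge1}\gamma_j(s)\left(t_{j+1}+t_{j-1}-Ft_j\right).
\]
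By \eqref{recurrence} this vector has norm at most $2\epsilon|s|$. Integrating
the derivative of $e^{-isF}\Psi(s)$, with $\Psi(0)=\Omega$, gives
$\|\Psi(s)-e^{isF}\Omega\|\le\epsilon s^2$. Pairing with $\Omega$, we obtain
\begin{equation}\label{charfn}
\left|\tau(e^{isF})-\tau(e^{isT})\right|\le\epsilon s^2.
\end{equation}
Thus $\dC(F,T)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of \eqref{dist1}]
Let $\delta=|\tau(F^4)-6|+(q-r)/q$. Again we may assume that $\delta$ is small.
Then $\tau(F^4)<8$, so $q-r$ is even and $n$ is an integer. Also
$(q-r)/q=2/(n+2)$, so $n\ge2$ and $1/n=O(\delta)$.

The left side of \eqref{sos} is $O(\delta)$, and the terms containing
$\bar a_k$ contribute $O(1/n)$. All other terms are nonnegative, so their sum is
$O(\delta)$. Using $2\hat k\ge n$ for $k\le n/2$, and $\|A_k\|\le2$, we deduce
\[
(\alpha-\beta)^2=O(\delta),\qquad\sum_{1\le k\le n/2}z_k=O(\delta),\qquad
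\sum_{1\le k\le n/2}k\bar c_k=O(n^2\delta).
\]
The last estimate provides an integer $1\le K\le n/2$ with
$\bar c_K=O(\delta)$. Then $\bar a_K=O(\delta)$ by \eqref{deficits}, and
Proposition \ref{stability} applies.
\end{proof}

\subsection{The exact inequality}
When $n$ is even, \eqref{cut} can be used at the level that cuts both kernels
in half. There the kernels become self-adjoint operators, and we need the
following trace inequality.

\begin{lemma}\label{trace}
Let $E,E'$ be Hilbert spaces. Let $G$ and $M$ be self-adjoint Hilbert--Schmidt
operators on $E$ and $E\otimes E'$, with $\|G\|_2=\|M\|_2=1$. Put
$\widetilde G=G\otimes1$, $\rho=1-\|G\|_\infty^2$, and
\[
w=\|M^2+M\widetilde G+\widetilde GM\|_2^2-2\|M\widetilde G\|_2^2.
\]
Then $w-\Tr G^4\ge-2+\rho/5$.
\end{lemma}
\begin{proof}
Both $\Tr G^4$ and $\|M\widetilde G\|_2^2$ are at most $1-\rho$. Thus
$w-\Tr G^4\ge-3+3\rho$, which suffices if $\rho\ge2/5$.

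Let $\rho<2/5$. Since $\Tr G^4\le(1-\rho)^2+\rho^2$ and
$\rho-2\rho^2\ge\rho/5$, it is enough to prove
\begin{equation}\label{wbound}
w\ge-1-\rho.
\end{equation}
Choose a unit eigenvector $\xi$ of $G$ whose eigenvalue $y$ satisfies
$y^2=1-\rho$. In the decomposition
$(\xi\otimes E')\oplus(\xi^\perp\otimes E')$, write
\[
\widetilde G=\begin{pmatrix}y&0\\0&G'\end{pmatrix},\qquad
M=\begin{pmatrix}M_1&R\\R^*&M_2\end{pmatrix},\qquad\|G'\|_\infty^2\le\rho.
\]
Put $\mu=\|M_1\|_2^2$, $\nu=\|R\|_2^2$ and $\sigma=\|M_2\|_2^2$, so that
$\mu+2\nu+\sigma=1$. Then
\begin{equation}\label{MG}
2\|M\widetilde G\|_2^2\le2(1-\rho)(\mu+\nu)+2\rho(\nu+\sigma)
=1+(1-2\rho)(\mu-\sigma).
\end{equation}
If $\mu\le\rho$, this already proves \eqref{wbound}.

Suppose $\mu>\rho$, and let $\eta=\|RR^*\|_2=\|R^*R\|_2\le\nu$. The diagonal
blocks of $M^2+M\widetilde G+\widetilde GM$ are
\[
Q_1=2yM_1+(M_1^2+RR^*),\qquad Q_2=(R^*R+M_2^2)+(M_2G'+G'M_2).
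\]
The inequality $\|U+V\|_2^2\ge\frac12\|U\|_2^2-\|V\|_2^2$ gives
\[
\|Q_1\|_2^2\ge2(1-\rho)\mu-(\mu+\eta)^2.
\]
Since $R^*R$ and $M_2^2$ are positive, $\|Q_2\|_2\ge\eta-2\sqrt{\rho\sigma}$.
Whatever the sign of this lower bound,
\[
\|Q_2\|_2^2\ge\eta^2-4\eta\sqrt{\rho\sigma}.
\]
Add the two estimates, and use $\eta\le\nu$ and $\mu+2\nu=1-\sigma$:
\[
\|Q_1\|_2^2+\|Q_2\|_2^2\ge(1-2\rho)\mu+\mu\sigma-4\nu\sqrt{\rho\sigma}.
\]
We now subtract \eqref{MG}. Since $2\nu\le1-\mu$ and
$1+\mu-2\rho\ge1-\mu\ge(1-\mu)^2$,
\begin{align*}
w+1&\ge(1+\mu-2\rho)\sigma-4\nu\sqrt{\rho\sigma}\\
&\ge\left((1-\mu)\sqrt\sigma-\sqrt\rho\right)^2-\rho\ge-\rho.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{main2}]
The hypotheses mean that $n$ is an even integer and $\alpha=\beta=1$. Take
$E=L^2(\R_+^{r/2})$ and $E'=L^2(\R_+^m)$, and put $G=g^{[r/2]}$ and
$M=f^{[q/2]}$. Both operators are self-adjoint by mirror symmetry.

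Let $k=n/2+1$. Then $B_k=f\ct{q/2}f$ and $D_k=f\ct{r/2}g$. For $\xi\in E$ and
$\xi'\in E'$,
\[
D_k\ct{q/2}(\xi\otimes\xi')=f\ct{q/2}\big((g\ct{r/2}\xi)\otimes\xi'\big).
\]
Thus $B_k^{[q/2]}=M^2$ and $D_k^{[q/2]}=M\widetilde G$. In the notation of Lemma
\ref{trace}, $w_k=w$ and $a_{n/2}=\Tr G^4$. By \eqref{cut},
\[
\tau(F^4)-6=\kappa_4(F)+2\ge\Xi+2\sum_{i=1}^{n/2}z_i+\frac\rho5\ge0.
\]
Furthermore $\bar a_{n/2}\le1-(1-\rho)^2\le2\rho$. Proposition \ref{stability}
therefore applies with $K=n/2$ and $\delta=10(\tau(F^4)-6)$.
\end{proof}

\section{From $\dC$ to $W_p$, and Examples}
\begin{proof}[Proof of Corollary \ref{cor}]
If $\tau(F_N^4)\to6$, the two theorems give $\dC(F_N,T)\to0$. The
characteristic functions then converge, so $F_N\to T$ in distribution. Recall
that $W_4$ convergence is equivalent to convergence in distribution together
with convergence of the fourth moments. This proves the first equivalence. In
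case (b) with bounded orders, $\|F_N\|\le q_N+r_N+2$ is bounded. On a common
compact interval, convergence in distribution is equivalent to convergence in
any $W_p$ with $1\le p<\infty$.
\end{proof}

In the examples, $\varepsilon_1,\varepsilon_2,\dots$ are real orthonormal
vectors of $L^2(\R_+)$, and $U_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$.
The first example proves the remaining assertions of both theorems.

\begin{example}[Sharpness]\label{sharp}\rm
Let $q-r=2m$ and $r=mn$ with $m,n$ positive integers. For real $a<b$ with
$a^2+b^2=2$, put
\[
u_N=\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i^{\otimes m},\qquad
f=a\,u_N^{\otimes(n+2)},\qquad g=b\,u_N^{\otimes n}.
\]
Since $\|u_N\ct{l}u_N\|=N^{-1/2}$ for $0<l<m$, we have $\Xi\to0$ as
$N\to\infty$. At an integer level $k\ge1$, the kernel $Z_k$ is a multiple of
$u_N^{\otimes2k}$. The coefficient is $(a+b)^2$ for $k\le n$, it is $a^2+2ab$ for
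$k=n+1$, and it is $a^2$ for $k=n+2$. With $s=a+b$ we have $b-a=\sqrt{4-s^2}$,
and therefore
\[
\tau(F^4)\longrightarrow4+ns^4+(a^2+2ab)^2+a^4
=6+\left(n+\tfrac12\right)s^4-s^3\sqrt{4-s^2}.
\]

The choice $s=0$ has equal variances and gives the limit $6$, as claimed in
Theorem \ref{main2}. If $m=1$, then $F=U_n(S)-U_{n+2}(S)$ for a standard
semicircular $S=2\cos\Theta$. This is $-2\cos((n+2)\Theta)$, which has exactly
the arcsine law.

The choice $s=1/(n+1)=(q-r)/(q+r)$ gives a limit at most
$6-(\sqrt3-1)s^3\le6-s^3/2$, as claimed in Theorem \ref{main1}. Every small
$s>0$ also gives a limit below $6$. Hence the equality of the variances cannot
be dropped from Theorem \ref{main2}.
\end{example}

\begin{example}[The orders $3$ and $1$]\rm
In Theorem \ref{main2}, divisibility of $r$ cannot be weakened to divisibility
of $2r$. For small $\phi>0$ put
\[
p=\sin\phi,\qquad p'=\cos\phi-1,\qquad \nu=p^2+p'^2=-2p',\qquad x=-2\phi^3.
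\]
Let $s=\phi^2+O(\phi^4)$ be the small root of $(1-s)^2+x^2+2\nu=1$. Writing
$\varepsilon_{ijl}=\varepsilon_i\otimes\varepsilon_j\otimes\varepsilon_l$, take
\[
g=\varepsilon_1,\qquad
f=(s-1)\varepsilon_{111}+x\varepsilon_{121}
+p(\varepsilon_{211}+\varepsilon_{112})+p'(\varepsilon_{221}+\varepsilon_{122}).
\]
Both kernels are mirror symmetric and have norm one. Put $\lambda=s^2+x^2$, so
that $\lambda+\nu=s+\lambda/2$. In the basis $\varepsilon_1,\varepsilon_2$,
\[
Z_1=\begin{pmatrix}\lambda+\nu&sp+x\cos\phi\\ sp+x\cos\phi&0\end{pmatrix},
\qquad p_1=\lambda+\nu,\qquad\bar c_1=\nu.
\]
Identity \eqref{cut2} with $n=k=1$ gives
\begin{align*}
\tau(F^4)-6=2(z_1-\lambda)
&=2\left[s\lambda+\tfrac14\lambda^2+2(sp+x\cos\phi)^2-x^2\right]\\
&=-2\phi^6+O(\phi^8)<0.
\end{align*}
\end{example}

\begin{example}[Many chaoses]\rm
Closeness of the orders does not give the bound $6$ when more chaoses are
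allowed. Let $S_i=I_1(\varepsilon_i)$, and write $S_1=2\cos\Theta$ with
$0\le\Theta\le\pi$. Choose a real polynomial $P_1$ such that
$4\sin\Theta\,P_1(S_1)$ is close to $1$ in $L^8$. This is possible by uniform
approximation of $1/(4\max(\sin\theta,\eta))$ for a small $\eta>0$. Put
\[
V_N=\tfrac12(U_N-U_{N-2})(S_1)+i\,U_{N-1}(S_1)(4-S_1^2)P_1(S_1).
\]
Then $V_N$ is close in $L^8$ to the unitary $e^{iN\Theta}$, uniformly in $N$. It
is a combination of the $U_j(S_1)$ with $|j-N|\le\deg P_1+3$.

Let $Q$ be an odd real polynomial, bounded by $2$ on $[-2,2]$, such that
$Q(S_2)$ is close to $\sqrt2\operatorname{sgn}(S_2)$ in $L^4$. For $j\ge1$, the
product $U_i(S_1)U_j(S_2)U_l(S_1)$ belongs to the chaos of order $i+j+l$. Hence
the orders of $V_NQ(S_2)V_N^*$ stay within a bounded distance of $2N$. By
H\"older's inequality and unitary invariance of the trace, its variance and
fourth moment can be made arbitrarily close to $2$ and $4$, uniformly in $N$.
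\end{example}

\begin{remark}\rm
Three points remain open. For integer $n$, the infimum of $\tau(F^4)$ under
$\tau(F^2)=2$ lies between $6-2/(2n+1)$ and $6-\frac12(n+1)^{-3}$, and we have
not determined the exact order of its distance from $6$. We do not know whether
Theorem \ref{main2} holds for odd $n\ge3$. Finally, we do not claim that the
exponent $1/4$ is optimal.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Ari} O. Arizmendi, Convergence of the fourth moment and infinite
divisibility, arXiv:1306.2674.
\bibitem{ABT} O. Arizmendi, M. Banna and P.-L. Tseng, Quantitative estimates for
operator-valued and infinitesimal Boolean and monotone limit theorems,
arXiv:2211.08054.
\bibitem{BKS} A. Basse-O'Connor, D. Kramer-Bang and C. Svendsen, Fourth-moment
theorems for sums of multiple integrals, arXiv:2502.03596.
\bibitem{BS} P. Biane and R. Speicher, Stochastic calculus with respect to free
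Brownian motion and analysis on Wigner space, \emph{Probab. Theory Related
Fields} 112 (1998), 373--409.
\bibitem{BC} S. Bourguin and S. Campese, Free quantitative fourth moment
theorems on Wigner space, arXiv:1701.05414.
\bibitem{Ceb} G. C\'ebron, A quantitative fourth moment theorem in free
probability theory, arXiv:1803.09669.
\bibitem{CL} Z. Chen and X.-D. Li, Fourth-moment theorems for sums of multiple
Wigner integrals, arXiv:2611.11415.
\bibitem{DN} A. Deya and I. Nourdin, Convergence of Wigner integrals to the
tetilla law, arXiv:1107.3538.
\bibitem{KM} T. Kemp and A. Miyagawa, Double $q$-Wigner chaos and the fourth
moment, arXiv:2511.20875.
\bibitem{KNPS} T. Kemp, I. Nourdin, G. Peccati and R. Speicher, Wigner chaos and
the fourth moment, \emph{Ann. Probab.} 40 (2012), 1577--1635.
\bibitem{NP13} I. Nourdin and G. Peccati, Poisson approximations on the free
Wigner chaos, arXiv:1103.3925.
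\bibitem{NP05} D. Nualart and G. Peccati, Central limit theorems for sequences
of multiple stochastic integrals, \emph{Ann. Probab.} 33 (2005), 177--193.
\bibitem{Zhao} G. Zhao, Stochastic operator algebras: intrinsic cumulant
geometry, arXiv:2606.29292.
\end{thebibliography}
\end{document}
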